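\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\cI}{\mathcal I}
\newcommand{\tP}{\widetilde P}
\newcommand{\bF}{\overline F}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title[Mixed Poisson counts without Cram\'er's condition]{Exact tail asymptotics of mixed Poisson counts\\ without Cram\'er's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Overdispersed customer streams are often modelled by a Poisson process whose rate is redrawn periodically. We study the probability $P_N(a)$ of at least $Na$ arrivals in a unit interval that is divided into $\lceil N^\alpha\rceil$ slots with i.i.d.\ rates $NX_i$, where $a>\nu:=\E X$. The known exact asymptotics require $X$ to have an exponential moment.

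In the first part we replace this requirement, for every $\alpha>1$, by a necessary and sufficient condition. We assume only the finitely many moments that appear in the light-tailed formula. For $\alpha>2$ the result is that $P_N(a)\sim\PP(\Pois(N\nu)\geqslant Na)$ if and only if
\[
u^\alpha\,\E\big[\exp(c^\star X^{1/\alpha});\,u<X^{1/\alpha}\leqslant u+\sqrt u\,\big]\to0\qquad(u\to\infty),
\]
with an explicit constant $c^\star$. We also find the exact asymptotics for $\alpha<1$ when $X$ is bounded by a constant below $a$. This needs no further assumption if $\alpha>\frac12$, and a doubling condition otherwise.

In the second part we obtain, for tails with a sufficiently regular decreasing hazard rate, the formulas that apply when one exceptional rate drives the rare event. For finite-mean Pareto, lognormal and heavy-tailed Weibull rates the two parts together cover every $\alpha>0$ and every $a>\nu$. For Weibull rates of shape $\beta<1$ the change of regime occurs at $\alpha=1/\beta$ rather than at $\alpha=1$.
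\end{abstract}

\maketitle

\section{Introduction}

Arrival counts in service systems tend to have a variance well above their mean \cite{JK}, which a Poisson process cannot reproduce. A tractable remedy, due to Heemskerk, van Leeuwaarden and Mandjes \cite{HLM}, is to cut the unit interval into $n=\lceil N^\alpha\rceil$ slots and to use the Poisson rate $NX_i$ in slot $i$. Here the $X_i$ are independent copies of a random variable $X\geqslant0$ with mean $\nu\in(0,\infty)$. To dimension such a system one needs
\[
P_N(a):=\PP\Big(\Pois\Big(\frac Nn\sum_{i=1}^nX_i\Big)\geqslant Na\Big),\qquad a>\nu,
\]
preferably up to a factor $1+o(1)$ as $N\to\infty$.

Heemskerk, Kuhn and Mandjes \cite{HKM} found these exact asymptotics for $\alpha>3$, $\alpha<\frac13$ and $\alpha=1$, and for all $\alpha$ when $X$ is gamma distributed. Heemskerk and Mandjes \cite{HM1} then treated the remaining values of $\alpha$. They work with L\'evy processes, so that $X$ is infinitely divisible, and they allow more general counting processes and scalings than we do. In \cite{HM2} they extend the analysis to the infinite-server queue. All three papers impose Cram\'er's condition, that $\E\,\e^{tX}<\infty$ for some $t>0$. For $\alpha\leqslant1$ they also need the level $a$ to be attainable by an exponential twist of $X$ (on the one exception, see Remark \ref{rem:bounded}). We consider three settings outside this theory.

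\medskip
1.\ \emph{Arbitrary rates, fast resampling.} For $\alpha>1$ the light-tailed formula involves only finitely many cumulants of $X$, and for $\alpha>2$ only the mean. We determine exactly which distributions satisfy it, with no regularity assumption on the tail. The threshold is a stretched exponential moment, with constant
\begin{equation}\label{cstar}
c^\star:=\max_{0<z\leqslant a-\nu}\frac{a\log(1+z/\nu)-z}{z^{1/\alpha}} .
\end{equation}
Finiteness of $\E\exp(cX^{1/\alpha})$ for one $c>c^\star$ is sufficient, and finiteness for all $c<c^\star$ is necessary. Our criterion also decides every case on the boundary.

\medskip
2.\ \emph{Bounded rates, slow resampling.} If $\alpha<1$ and $X$ is bounded by a constant below $a$, the twist applied to $X$ tends to infinity. We obtain the exact asymptotics for every such $X$ when $\alpha>\frac12$. For smaller $\alpha$ we need a doubling condition at the upper endpoint of $X$.

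\medskip
3.\ \emph{One exceptional rate.} Let $\PP(X>x)\sim\e^{-R(x)}$, with $R$ concave and $-R''$ regularly varying, subject to a mild moment condition. We find the exact asymptotics in the regimes in which a single slot has $X_i$ of order $n$. This class contains the standard heavy tails, nearly exponential tails such as $\e^{-x/\log x}$, and light tails whose cumulant generating function is not steep.

\medskip
Our results have well-known counterparts for random walks, from which we borrow several ideas. Stretched exponential moments govern the validity of Cram\'er-type expansions in Linnik's theory \cite{IL}; see \cite{EL} for a necessary and sufficient condition on the logarithmic scale. The competition between many small steps and one large step, and the twist by the hazard rate at the large step, go back to A.V.\ Nagaev \cite{AN} and S.V.\ Nagaev \cite{SN}. Our formulas in setting 3 have the same structure as theirs and as those in \cite{EJU}. Splitting according to the number of large summands is standard; see \cite{BKLP,DDS}. Poisson counts with a single heavy-tailed parameter are studied in \cite{AKS,FK}. In our model the Poisson variable makes a large deviation of its own, at speed $N$, and this is what fixes the exponent $1/\alpha$ and the constant $c^\star$. The proofs below are direct and use none of the theorems just mentioned.

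The paper is arranged as follows. Section \ref{sec:P} treats settings 1 and 2. Its main result, and that of the paper, is the characterization in Proposition \ref{prop:fast}. Section \ref{sec:H} treats setting 3 and ends with the example of Weibull rates. Section \ref{sec:C} lists the cases that remain open.

\section{Asymptotics of $P_N(a)$}\label{sec:P}

Throughout, $\alpha>0$ and $a>\nu$ are fixed and $N\to\infty$ along the integers. We write
\[
n:=\lceil N^\alpha\rceil,\qquad k:=\lceil Na\rceil,\qquad \psi:=N/n,\qquad S_j:=X_1+\dots+X_j,
\]
so that $P_N(a)=\PP(\Pois(\psi S_n)\geqslant k)$. The distribution function of $X$ is $F$, and $\bF:=1-F$. The Poisson rate function is $I(a\,|\,x):=a\log(a/x)-a+x$. The letters $C$ and $\delta$ denote positive constants that do not depend on $N$ and may change between occurrences. We write $f\asymp g$ if $g/C\leqslant f\leqslant Cg$.

Given a truncation level $\ell$, let $\Pi_j$ be the probability that $\Pois(\psi S_n)\geqslant k$ and that exactly $j$ of $X_1,\dots,X_n$ exceed $\ell$. Thus $P_N(a)=\sum_j\Pi_j$. We also put $A_j:=\{X_1,\dots,X_{n-j}\leqslant\ell\}$.

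Both subsections use the following change of measure, in the spirit of Bahadur and Rao \cite{BR}. Let $\pi_j(x):=\e^{-x}x^j/j!$.

\begin{lemma}\label{lem:twist}
For each $N$ let $L=L_N\geqslant0$ be a bounded random variable, and let $s=s_N\to s_\infty\in(0,\infty)$. Let $\Q$ have density $\e^{sL}/\E\,\e^{sL}$. Then
\begin{equation}\label{twist}
\PP(\Pois(L)\geqslant k)=(1+s)^{-k}\,\E\,\e^{sL}\,\sum_{i\geqslant0}(1+s)^{-i}\,\E_\Q\,\pi_{k+i}\big((1+s)L\big).
\end{equation}
If $\E_\Q((1+s)L-k)^2=o(k)$, then the sum is asymptotic to $(1+1/s_\infty)/\sqrt{2\pi k}$.
\end{lemma}

\begin{proof}
The identity follows from $\pi_j(x)=(1+s)^{-j}\e^{sx}\pi_j((1+s)x)$. By Stirling's formula, $\sqrt{2\pi k}\,\pi_{k+i}(x)\leqslant1$ for all $i,x\geqslant0$, and this quantity tends to $1$ if $i$ is fixed and $x=k+o(\sqrt k)$. Dominated convergence completes the proof.
\end{proof}

\subsection{Fast regime}\label{sec:fast}

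Let $\alpha>1$ and $m:=\lfloor\alpha/(\alpha-1)\rfloor$, which is the smallest integer with $N\psi^m\to0$. We assume only that $\E X^m<\infty$, and denote the cumulants of $X$ by $\kappa_1=\nu,\dots,\kappa_m$. For $\alpha>2$ we have $m=1$, so that nothing beyond the mean is assumed.

\medskip
\emph{The light-tailed formula.} For $z\geqslant0$ define
\begin{equation}\label{defI}
K(s,\eta):=\sum_{j=1}^m\frac{\kappa_j\,\eta^{j-1}s^j}{j!},\qquad
\cI(z,\eta):=\max_{0\leqslant s\leqslant a/\nu}\big\{a\log(1+s)-sz-K(s,\eta)\big\}.
\end{equation}
Then $\cI(z,0)$ equals $I(a\,|\,\nu+z)$ for $z\leqslant a-\nu$ and vanishes for larger $z$. Moreover $\cI(z,\eta)=\cI(z,0)+O(\eta)$ as $\eta\to0$, uniformly in $z$. For small $|\eta|$ the function being maximized has a negative second derivative. If in addition $z$ lies in a compact subset of $[0,a-\nu)$, the maximizer $s(z,\eta)$ is interior. By the implicit function theorem $s$ and $\cI$ are then analytic, and
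\[
s(z,0)=g(z):=\frac{a-\nu-z}{\nu+z}.
\]
The approximation whose validity we characterize is
\begin{equation}\label{defP}
\tP_N(a):=B_N(0)\,\e^{-N\cI(0,\psi)},\qquad\text{where}\quad
B_N(z):=\frac{a}{a-\nu-z}\Big(\frac{\nu+z}a\Big)^{k-Na}\frac1{\sqrt{2\pi Na}} .
\end{equation}

\medskip
\emph{The critical weight.} A single $X_i$ of size $nz$ raises the Poisson parameter by $Nz$. The resulting gain in the exponent is measured by $J(z,\eta):=\cI(0,\eta)-\cI(z,\eta)$. The function $J(z):=J(z,0)$ equals $a\log(1+z/\nu)-z$ on $[0,a-\nu]$, where $J'=g$, and is constant from $a-\nu$ on.

We first show that the maximum in (\ref{cstar}) is unique and non-degenerate. On $(0,a-\nu)$ the function
\begin{equation}\label{omega}
\omega(z):=\frac{zg'(z)}{g(z)}=-\frac z{a-\nu-z}-\frac z{\nu+z}
\end{equation}
decreases strictly from $0$ to $-\infty$. Hence $zg(z)=\int_0^z(1+\omega(x))g(x)\,\dd x>(1+\omega(z))J(z)$, and so
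\[
\Big(\frac{zg}J\Big)'=\frac{g}{J^2}\big((1+\omega)J-zg\big)<0 .
\]
Thus $zJ'/J$ decreases from $1$ to $0$ with negative derivative, and it equals $1/\alpha$ at exactly one point $z^\star\in(0,a-\nu)$. This point is the only maximizer of $J(z)/z^{1/\alpha}$ on $(0,\infty)$, and the second derivative there is negative.

Now put $w^\star:=(z^\star)^{-1/\alpha}$ and
\[
H(w,\eta):=w\,J(w^{-\alpha},w^{1-\alpha}\eta).
\]
Then $H(\cdot,0)$ has the non-degenerate maximum $c^\star$ at $w^\star$. Fix a compact interval $W$, with $w^\star$ in its interior, such that $\partial_w^2H(\cdot,0)<0$ on $W$ and $U:=\{w^{-\alpha}:w\in W\}\subset(0,a-\nu)$. For small $|\eta|$ we have $-\partial_w^2H\asymp1$ on $W$. The maximum $c(\eta)$ of $H(\cdot,\eta)$ over $W$ is then attained at an interior point $w(\eta)$, and both $c(\eta)$ and $w(\eta)$ are analytic. For large $y$ define
\begin{equation}\label{phi}
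\phi(y):=y\,c(y^{1-\alpha})=c^\star y+\sum_{j=1}^{m-1}c_j\,y^{1-j(\alpha-1)}+o(1).
\end{equation}
The $c_j$ are the Taylor coefficients of $c(\cdot)$, and they depend on $X$ only through $\kappa_1,\dots,\kappa_m$. For $\alpha>2$ we simply have $\phi(y)=c^\star y$.

With $Y:=X^{1/\alpha}$, we shall prove that $P_N(a)\sim\tP_N(a)$ is equivalent to
\begin{equation}\label{crit}
\lim_{u\to\infty}u^\alpha\,\E\big[\e^{\phi(Y)};\,u<Y\leqslant u+\sqrt u\,\big]=0 .
\end{equation}

Each of the two properties implies that
\begin{equation}\label{mom}
\E\,\e^{\bar cY}<\infty\quad\text{for some }\bar c>0 .
\end{equation}
Indeed, (\ref{crit}) gives $\PP(u<Y\leqslant u+1)\leqslant\e^{-(c^\star-o(1))u}$, so that (\ref{mom}) holds for every $\bar c<c^\star$. On the other hand,
\[
P_N(a)\geqslant\bF(2an)\,\PP(\Pois(2aN)\geqslant k),
\]
and the last factor tends to $1$. If $P_N(a)\sim\tP_N(a)$, then $\bF(2an)\leqslant\e^{-\delta N}$ for all large $N$, which gives (\ref{mom}) because $n^{1/\alpha}\sim N$. We may therefore assume (\ref{mom}) in the rest of the derivation.

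\medskip
\emph{Rates below the truncation level.} Let $\ell:=\varepsilon n$, where $0<\varepsilon<\frac12\min U$ and $(a/\nu)\,\varepsilon^{1-1/\alpha}\leqslant\bar c/2$. Since $n\geqslant N^\alpha$,
\[
tx\leqslant\tfrac12\bar c\,x^{1/\alpha}\qquad\text{for }0\leqslant x\leqslant\ell,\quad0\leqslant t\leqslant\psi a/\nu .
\]
On this range of $t$, the first $m+1$ derivatives of $\Lambda_\ell(t):=\log\E[\e^{tX};X\leqslant\ell]$ are therefore bounded uniformly in $N$. By (\ref{mom}) we also have $\Lambda_\ell(0)=O(\e^{-\delta N})$ and $\Lambda_\ell^{(j)}(0)=\kappa_j+O(\e^{-\delta N})$ for $1\leqslant j\leqslant m$. As $N\psi^m\to0$, Taylor's theorem gives, uniformly in $s\in[0,a/\nu]$,
\begin{equation}\label{taylor}
n\Lambda_\ell(\psi s)=NK(s,\psi)+o(1),\qquad N\Lambda_\ell'(\psi s)=N\,\partial_sK(s,\psi)+o(1).
\end{equation}

Define $G_j(z):=\PP(\Pois(Nz+\psi S_{n-j})\geqslant k,\ A_j)$, so that
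\begin{equation}\label{Pij}
\Pi_j=\binom nj\,\E\big[G_j(S_j/n);\,X_1,\dots,X_j>\ell\big].
\end{equation}
Chernoff's inequality gives $G_j(z)\leqslant(1+s)^{-k}\exp(sNz+(n-j)\Lambda_\ell(\psi s))$. Here $-j\Lambda_\ell(\psi s)\leqslant-n\Lambda_\ell(0)\to0$. Hence, by (\ref{taylor}), for large $N$,
\begin{equation}\label{Gup}
G_j(z)\leqslant2\,\e^{-N\cI(z,\psi)}\qquad\text{for all }0\leqslant j\leqslant n,\ z\geqslant0 .
\end{equation}

For $j\in\{0,1\}$ we can be precise. Let $z=z_N$ converge to a point of $[0,a-\nu)$. We apply Lemma \ref{lem:twist} conditionally on $A_j$, with $L=Nz+\psi S_{n-j}$ and $s=s(z,\psi)$. By (\ref{taylor}) and the first-order condition in (\ref{defI}), the $\Q$-mean of $(1+s)L$ is $Na+o(1)$. Its $\Q$-variance is $O(n\psi^2)=o(N)$. Consequently
\begin{equation}\label{Gsim}
G_j(z)\sim B_N(z)\,\e^{-N\cI(z,\psi)}\qquad(j=0,1),
\end{equation}
uniformly on compact subsets of $[0,a-\nu)$. In particular $\Pi_0=G_0(0)\sim\tP_N(a)$.

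\medskip
\emph{One rate of the critical size.} Let $\Pi_1^\star$ be the part of $\Pi_1$ in which the large rate satisfies $X/N^\alpha\in U$, that is, $N/Y\in W$. On this event, replacing $(X/n,\psi)$ by $(X/N^\alpha,N^{1-\alpha})$ changes $NJ(X/n,\psi)$ by $O(N/n)=o(1)$. After the replacement it equals $YH(N/Y,Y^{1-\alpha})$. So (\ref{Pij}) and (\ref{Gsim}) yield
\begin{equation}\label{DN}
\Pi_1^\star\asymp\tP_N(a)\,D_N,\qquad D_N:=n\,\E\big[\e^{YH(N/Y,\,Y^{1-\alpha})};\,N/Y\in W\big].
\end{equation}
We claim that $D_N\to0$ if and only if (\ref{crit}) holds.

The derivative of $y\mapsto y\,w(y^{1-\alpha})$ tends to $w^\star$ as $y\to\infty$. For large $N$ there is thus a unique large $u_N$ with $u_N\,w(u_N^{1-\alpha})=N$, and it satisfies $u_N\sim N/w^\star$ and $u_{N+1}-u_N\to1/w^\star$. Since $-\partial_w^2H\asymp1$, we have uniformly in $y$ with $N/y\in W$ that
\begin{equation}\label{gauss}
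\phi(y)-yH(N/y,y^{1-\alpha})\asymp y\Big(\frac Ny-w(y^{1-\alpha})\Big)^2\asymp\frac{(y-u_N)^2}N .
\end{equation}

Suppose that $D_N\to0$. For large $u$ choose $N$ with $|u_N-u|\leqslant C$. All $y\in(u,u+\sqrt u\,]$ then satisfy $N/y\in W$, the right-hand side of (\ref{gauss}) is bounded for these $y$, and $n\asymp u^\alpha$. The expression in (\ref{crit}) is therefore at most $CD_N$.

Conversely, suppose that (\ref{crit}) holds. Cover $\{y:N/y\in W\}$ by those intervals $(u_N+i\delta\sqrt N,\,u_N+(i+1)\delta\sqrt N\,]$, $i\in\mathbb Z$, that meet it. If $\delta$ is small, each of them lies in a window $(u,u+\sqrt u\,]$ with $u\asymp N$. By (\ref{crit}) and (\ref{gauss}), $D_N\leqslant o(1)\sum_{i\in\mathbb Z}\e^{-i^2/C}\to0$. This proves the claim.

Necessity of (\ref{crit}) now follows. We have $P_N(a)\geqslant\Pi_0+\Pi_1^\star$ and $\Pi_0\sim\tP_N(a)$, so $P_N(a)\sim\tP_N(a)$ forces $D_N\to0$.

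\medskip
\emph{All other configurations.} For sufficiency, assume (\ref{crit}). There is a $\rho<1$ such that
\begin{align}
J(z)&\leqslant\rho\,c^\star z^{1/\alpha}&&\text{for }z\notin U,\label{rho1}\\
J(z_1+\dots+z_j)&\leqslant\rho\,c^\star\big(z_1^{1/\alpha}+\dots+z_j^{1/\alpha}\big)&&\text{for }j\geqslant2,\ z_1,\dots,z_j\geqslant\varepsilon.\label{rho2}
\end{align}
The first inequality holds because $J(z)/z^{1/\alpha}$ vanishes at $0$ and at $\infty$, and its only maximizer is interior to $U$. For the second we may replace each $z_i$ by $\min\{z_i,a\}$, which leaves the left-hand side unchanged. With $z:=\sum_iz_i$ we then have $z_i\leqslant z/(1+\varepsilon/a)$, so that
\[
\sum_iz_i^{1/\alpha}=\sum_iz_i\,z_i^{1/\alpha-1}\geqslant(1+\varepsilon/a)^{1-1/\alpha}z^{1/\alpha}.
\]
Since $J(z)\leqslant c^\star z^{1/\alpha}$, this gives (\ref{rho2}).

By (\ref{Gup}), $G_j(z)\leqslant\tP_N(a)\,\e^{NJ(z)+o(N)}$ uniformly in $j$ and $z$. We insert this into (\ref{Pij}), use $J(S_j/n)\leqslant J(S_j/N^\alpha)$, and apply (\ref{rho1}) and (\ref{rho2}) with $z_i=X_i/N^\alpha$. The result is
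\[
P_N(a)-\Pi_0-\Pi_1^\star\leqslant\tP_N(a)\,\e^{o(N)}\sum_{j\geqslant1}\frac1{j!}\Big(n\,\E\big[\e^{\rho c^\star Y};X>\ell\big]\Big)^j .
\]
Under (\ref{crit}) we may take $\bar c\in(\rho c^\star,c^\star)$ in (\ref{mom}). As $X>\ell$ implies $Y>\varepsilon^{1/\alpha}N$, the quantity in parentheses is $O(\e^{-\delta N})$. The right-hand side is thus $o(\tP_N(a))$, and so is $\Pi_1^\star$ by (\ref{DN}). This completes the proof of our main result.

\begin{proposition}\label{prop:fast}
Let $\alpha>1$ and $a>\nu$, and assume that $\E X^m<\infty$ for $m=\lfloor\alpha/(\alpha-1)\rfloor$. Let $\tP_N(a)$ and $\phi$ be given by \eqref{defP} and \eqref{phi}. Then $P_N(a)\sim\tP_N(a)$ as $N\to\infty$ if and only if
\[
\lim_{u\to\infty}u^\alpha\,\E\big[\e^{\phi(X^{1/\alpha})};\,u<X^{1/\alpha}\leqslant u+\sqrt u\,\big]=0 .
\]
For $\alpha>2$ we have $m=1$ and $\phi(y)=c^\star y$, with $c^\star$ as in \eqref{cstar}.
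\end{proposition}

\begin{rem}
For $\alpha>2$, Lemma \ref{lem:twist} shows that $\tP_N(a)\sim\PP(\Pois(N\nu)\geqslant Na)$. This is the approximation of \cite[Prop.\ 2.1]{HKM}, where the factor $1/(1-a/\nu)$ should be read as $1/(1-\nu/a)$. For $1<\alpha\leqslant2$ the expansion
\[
\cI(0,\psi)=I(a\,|\,\nu)-\tfrac12\kappa_2(a/\nu-1)^2\psi+\cdots
\]
produces the sublinear terms in the exponent that were found in \cite{HKM,HM1}.\hfill$\diamondsuit$
\end{rem}

\begin{rem}\label{rem:moments}
Since $\phi(y)\sim c^\star y$, the criterion holds if $\E\exp(cX^{1/\alpha})<\infty$ for some $c>c^\star$. It fails if this moment is infinite for some $c<c^\star$. As $c^\star\to\infty$ for $a\to\infty$, the light-tailed formula is valid at all levels $a>\nu$ if and only if the moment is finite for all $c$.

For a boundary case, let $\alpha>2$ and $\bF(x)\sim x^{-q}\exp(-c^\star x^{1/\alpha})$. Integration by parts shows that the expression in (\ref{crit}) is asymptotic to $c^\star u^{\alpha+1/2-\alpha q}$. The Poisson approximation is therefore exact if and only if $q>1+1/(2\alpha)$.\hfill$\diamondsuit$
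\end{rem}

\subsection{Slow regime, bounded rates}

Let $\alpha<1$, and suppose that the essential supremum $b_+$ of $X$ satisfies $b_+<a$. Write $\Lambda(t):=\log\E\,\e^{tX}$. Let $s=s_N>0$ and $v_N$ be defined by
\begin{equation}\label{sN}
(1+s)\,N\Lambda'(\psi s)=k,\qquad v_N:=(1+s)^2N\psi\,\Lambda''(\psi s).
\end{equation}
The solution $s$ is unique, and $s\geqslant a/b_+-1$ because $\Lambda'\leqslant b_+$. Hence $\psi s\to\infty$, so that $\Lambda'(\psi s)\to b_+$ and $s\to a/b_+-1$. We use (\ref{twist}) with $L=\psi S_n$. Under $\Q$ the variable $(1+s)L$ has mean $k$ and variance $v_N$. In each of the following two cases we show that the sum in (\ref{twist}) is asymptotic to $\frac a{a-b_+}(2\pi(k+v_N))^{-1/2}$.

\medskip
\emph{Case I: a doubling condition.} Suppose that
\begin{equation}\label{doubling}
\bF(b_+-2x)\leqslant C\,\bF(b_+-x)\qquad\text{for all }x>0 .
\end{equation}
With $\xi:=t(b_+-X)$ we have $t^2\Lambda''(t)\leqslant\E[\xi^2\e^{-\xi}]/\E\,\e^{-\xi}$. The denominator is at least $\e^{-1}\PP(\xi<1)$. Splitting $\{\xi\geqslant1\}$ dyadically, we see that the numerator is at most
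\[
\PP(\xi<1)\Big(1+\sum_{i\geqslant0}(4C)^{i+1}\e^{-2^i}\Big).
\]
So $\Lambda''(t)=O(t^{-2})$ and $v_N=O(N/\psi)=o(k)$, and Lemma \ref{lem:twist} applies.

\medskip
\emph{Case II: $\alpha>\frac12$.} By passing to subsequences we may assume that $k/v_N$ converges in $[0,\infty]$. If the limit is infinite, Lemma \ref{lem:twist} applies again, so suppose that it is finite.

Under $\Q$, $(1+s)L$ is a sum of i.i.d.\ terms bounded by $C\psi$. By the Berry--Esseen theorem its distribution function is within $C\psi/\sqrt{v_N}$ of that of a normal variable $\mathcal G$ with mean $k$ and variance $v_N$. For $j\geqslant k$ the function $\pi_j$, extended by zero to the negative axis, is unimodal and has total variation at most $2/\sqrt{2\pi k}$. Since $\psi=o(\sqrt k)$, integration by parts gives
\[
\sup_{j\geqslant k}\big|\E_\Q\,\pi_j((1+s)L)-\E\,\pi_j(\mathcal G)\big|=o(v_N^{-1/2}).
\]
Now $\pi_j$ is the density of a gamma variable $\Gamma_{j+1}$ with shape $j+1$ and rate $1$, so
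\[
\E\,\pi_j(\mathcal G)=\frac1{\sqrt{2\pi v_N}}\,\E\exp\Big(-\frac{(\Gamma_{j+1}-k)^2}{2v_N}\Big).
\]
This is at most $(2\pi v_N)^{-1/2}$. For $j=k+i$ with $i$ fixed, it is asymptotic to $(2\pi(k+v_N))^{-1/2}$ by the central limit theorem. Dominated convergence in (\ref{twist}) finishes the argument, and we obtain the following.

\begin{proposition}\label{prop:bounded}
Let $0<\alpha<1$ and $b_+<a$. Assume that $\alpha>\frac12$ or that \eqref{doubling} holds. Then, with $s_N$ and $v_N$ as in \eqref{sN},
\[
P_N(a)\sim\frac a{a-b_+}\,\frac{(1+s_N)^{-k}\,\e^{n\Lambda(\psi s_N)}}{\sqrt{2\pi(k+v_N)}} .
\]
Under \eqref{doubling} the term $v_N$ may be omitted.
\end{proposition}

\begin{rem}\label{rem:bounded}
The case $b_+<a$ is the subject of \cite[Prop.\ 2.3]{HKM}. That result is derived under the assumption that the Legendre transform $I_X$ of $\Lambda$ has a finite derivative at $b_+$. No non-degenerate $X$ satisfies this, because $I_X'$ is the inverse of $\Lambda'$ and $\Lambda'(t)<b_+$ for all $t$. Condition (\ref{doubling}) holds whenever $X$ has an atom at $b_+$, and for uniform and beta distributions. Non-degenerate bounded variables are not infinitely divisible, so they are not covered by \cite{HM1}.\hfill$\diamondsuit$
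\end{rem}

\section{Asymptotics of $P_N(a)$: the case of a decreasing hazard rate}\label{sec:H}

We now describe $P_N(a)$ when one exceptional rate matters. The answer then depends on the shape of the tail, and we impose the following assumption.

\medskip
\noindent\textbf{(A)} $\bF(x)\sim\e^{-R(x)}$ as $x\to\infty$, where $R$ is twice continuously differentiable, $R''<0$, and $-R''$ is regularly varying with index $\beta-2$ for some $\beta\in[0,1]$. Moreover $\E[X^p\e^{XR'(X)}]<\infty$ for some $p>1$.

\medskip
Only large $x$ matter here, so we take $R$ to be $C^2$ with $R''<0$ on all of $[0,\infty)$. Then $R'$ is positive and decreases to a limit $\lambda\geqslant0$. The tail is heavy exactly when $\lambda=0$. Define
\[
d(x):=\int_0^xu\,|R''(u)|\,\dd u=R(x)-xR'(x)-R(0).
\]
By Karamata's theorem \cite[Section 1.5]{BGT}, $d$ is regularly varying with index $\beta$ and $x^2|R''(x)|/d(x)\to\beta$.

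If $\beta>0$, the moment condition in (A) holds automatically for every $p$. Indeed, integration by parts bounds the moment by $C\int_0^\infty(1+x^p)\e^{-d(x)}\dd x$. We fix $p=2$ if $\beta>0$, and $p\in(1,2]$ if $\beta=0$. Examples of (A) are:
\begin{itemize}
\item[$\circ$] finite-mean Pareto tails and lognormal tails ($\lambda=0$, $\beta=0$);
\item[$\circ$] Weibull tails with shape $\beta\in(0,1)$, and the tail $\e^{-x/\log x}$ with $\beta=1$ (all with $\lambda=0$);
\item[$\circ$] the light tails $x^{-q}\e^{-\lambda x}$ with $q>2$, and $\exp(-\lambda x-x^\beta)$ with $\beta\in(0,1)$.
\end{itemize}

Let $T$ be gamma distributed with shape $k$ and rate $\psi$, independently of the $X_i$. Then $\PP(\Pois(\psi x)\geqslant k)=\PP(T<x)$. Put $V_j:=T-S_{n-j}$. The next lemma rules out two or more large rates. Its proof combines the weight $\e^{xR'(x)}$ from Pitman's criterion for subexponentiality \cite{Pit} with the device of singling out the largest summand, as in \cite{AK}.

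\begin{lemma}\label{lem:one}
Assume {\rm(A)}, and let $\ell=\ell_N$ satisfy $n\ell^{-p}\to0$. Then
\[
\Pi_1\sim n\,\E\big[\e^{-R(V_1\vee\ell)};A_1\big]\qquad\text{and}\qquad\sum_{j\geqslant2}\Pi_j=o(\Pi_1).
\]
\end{lemma}

\begin{proof}
For $j\geqslant1$ we have $\Pi_j=\binom nj\E[h_j(V_j);A_j]$, where $h_j(v):=\PP(S_j>v,\ X_1,\dots,X_j>\ell)$. The first claim follows from $h_1(v)=\bF(v\vee\ell)$ and $\ell\to\infty$.

Let $j\geqslant2$. At the cost of a factor $j$ we may require $X_j$ to be a largest term, so that $X_j\geqslant x:=\max\{v-S_{j-1},X_1,\dots,X_{j-1}\}$. Given $X_1,\dots,X_{j-1}$, this has probability at most $C\e^{-R(x)}$. Since $R$ is increasing and concave,
\[
R(v\vee\ell)\leqslant R(x+S_{j-1})\leqslant R(x)+R'(x)S_{j-1}\leqslant R(x)+\sum_{i<j}X_iR'(X_i).
\]
Hence $h_j(v)\leqslant Cj\gamma^{j-1}\e^{-R(v\vee\ell)}$, where $\gamma:=\E[\e^{XR'(X)};X>\ell]\leqslant C\ell^{-p}$. Furthermore $V_1\leqslant V_j$, which gives
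\[
\E\big[\e^{-R(V_1\vee\ell)};A_1\big]\geqslant F(\ell)^{j-1}\,\E\big[\e^{-R(V_j\vee\ell)};A_j\big].
\]
It follows that $\Pi_j\leqslant C\,\Pi_1\,(n\gamma/F(\ell))^{j-1}/(j-1)!$. As $n\gamma\to0$, the second claim follows.
\end{proof}

\subsection{Big-jump regime}\label{sec:jump}

In this subsection we assume, besides (A), that
\begin{equation}\label{regime}
\alpha\leqslant1,\qquad\text{or}\qquad\alpha>1\ \text{ and }\ R(x)=o(x^{1/\alpha}).
\end{equation}
In the second case $\lambda=0$. With $\mu_\infty:=\E[X\e^{\lambda X}]/\E\,\e^{\lambda X}$, we also assume that
\begin{equation}\label{zeta}
\zeta:=\begin{cases}a-\mu_\infty&\text{if }\alpha\ne1,\\ a/(1+\lambda)-\mu_\infty&\text{if }\alpha=1\end{cases}
\end{equation}
is positive. For $\lambda=0$ this is just $a>\nu$. For $\lambda>0$ it says that the level $a$ lies beyond the reach of every exponential twist.

\medskip
\emph{The size of the large rate.} Uniformly for $y\in[\frac12\zeta n,2\zeta n]$,
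\begin{equation}\label{small}
R'(y)-\lambda=o(\psi),\qquad d(y)=o(\min\{n,N\}).
\end{equation}
For $\alpha\leqslant1$ this holds because $\psi\geqslant1$ and because $R'(y)$ and $R(y)/y$ both tend to $\lambda$. For $\alpha>1$ it follows from $d(y)+yR'(y)=R(y)-R(0)=o(N)$.

As substitutes for the moment generating function and the twisted mean, we use
\[
M(y):=\E\,\e^{XR'(X\vee y)},\qquad\mu(y):=\frac{\E[X\e^{XR'(X\vee y)}]}{M(y)} .
\]
By dominated convergence both are bounded and continuous, and $\mu(y)\to\mu_\infty$. Consider the equation
\begin{equation}\label{saddle}
y+n\mu(y)=\frac k{\psi+R'(y)} .
\end{equation}
By (\ref{small}), the left-hand side minus the right-hand side equals $y-\zeta n+o(n)$, uniformly on $[\frac12\zeta n,2\zeta n]$. For large $N$ there is thus a solution, and every solution in this interval is asymptotic to $\zeta n$.

More generally, let $y=y_N\sim\zeta n$ be any sequence that satisfies (\ref{saddle}) up to an error $o(\tau)$, where from now on
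\[
t:=R'(y),\qquad d:=d(y),\qquad\tau:=y/\sqrt d .
\]
Note that $d$ is bounded away from zero, so $\tau=O(y)$. By (\ref{small}) we have $\sqrt n=o(\tau)$, and if $\beta=0$ then $\tau=n^{1+o(1)}$.

We truncate at $\ell:=n^r$, with $r\in(1/p,1)$ fixed, so that Lemma \ref{lem:one} applies. We shall use the estimates
\begin{equation}\label{three}
n\ell^{1-p}=o(\tau),\qquad\frac{n^2}N+n\ell^{2-p}=o(\tau^2),\qquad\frac dy=o\big(R'(\ell)-t\big).
\end{equation}
The first two follow from (\ref{small}) and the above bounds on $\tau$; recall that $p=2$ if $\beta>0$. For the third, let first $\beta>0$. For each fixed $\varepsilon\in(0,1)$ and large $N$,
\[
R'(\ell)-t\geqslant\int_{\varepsilon y}^y|R''(u)|\,\dd u\sim\frac{\beta d}y\int_\varepsilon^1u^{\beta-2}\,\dd u ,
\]
and the last integral diverges as $\varepsilon\downarrow0$. If $\beta=0$, then $R'(\ell)-t\geqslant\int_\ell^{2\ell}|R''(u)|\,\dd u=n^{-r+o(1)}$, whereas $d/y=n^{-1+o(1)}$.

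\medskip
\emph{Change of measure.} Let $M_\ell:=\E[\e^{tX};X\leqslant\ell]$. Under a new measure $\Q$, let the $X_i$ be i.i.d.\ with law $M_\ell^{-1}\e^{tx}1_{\{x\leqslant\ell\}}F(\dd x)$, and let $T$ be an independent gamma variable with shape $k$ and rate $\psi+t$. For $f\geqslant0$,
\begin{equation}\label{com}
\E[f(V_j);A_j]=M_\ell^{\,n-j}(1+t/\psi)^{-k}\,\E_\Q\big[f(V_j)\,\e^{tV_j}\big].
\end{equation}
The moment condition in (A) gives $M(y)-M_\ell=O(\ell^{-p})=o(1/n)$ and $\E_\Q X_1=\mu(y)+O(\ell^{1-p})$. By Lemma \ref{lem:one}, therefore,
\begin{equation}\label{Pi1}
\Pi_1\sim n\,\e^{ty-R(y)}M(y)^{n-1}(1+t/\psi)^{-k}\;\E_\Q\,\e^{\Delta(V_1)},\qquad\Delta(v):=t(v-y)+R(y)-R(v\vee\ell).
\end{equation}
It remains to prove that $\E_\Q\,\e^{\Delta(V_1)}\to1$ and that $\Pi_0$ is negligible.

The function $\Delta_0(v):=t(v-y)+R(y)-R(v)$ is convex and non-negative on $[0,\infty)$, with $\Delta_0(y)=\Delta_0'(y)=0$ and $\Delta_0(0)=d$. We have $\Delta(v)\leqslant\Delta_0(v\vee0)$, with equality for $v\geqslant\ell$. Hence, for a constant $C_1\geqslant1$,
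\begin{equation}\label{Delta}
\Delta(v)\leqslant d\quad(v\leqslant y),\qquad\Delta(v)\leqslant(t-\lambda)(v-y)\quad(v\geqslant y),\qquad\Delta(v)\leqslant C_1^2\,\frac{(v-y)^2}{\tau^2}\quad(v\in\mathbb R).
\end{equation}
For $v<y/2$ the third bound follows from the first. For $v\geqslant y/2$ it follows from Taylor's theorem, since $\sup_{x\geqslant y/2}|R''(x)|=O(|R''(y)|)=O(\tau^{-2})$ by regular variation.

\medskip
\emph{Concentration under $\Q$.} Let $Z_j:=(V_j-y)/\tau$ for $j\in\{0,1\}$. We claim that, for some $\varepsilon_N\to0$,
\begin{equation}\label{conc}
\log\E_\Q\,\e^{\theta Z_j}\leqslant\varepsilon_N(|\theta|+\theta^2)\qquad\text{for }-3C_1\sqrt d\leqslant\theta\leqslant\tfrac12\psi\tau .
\end{equation}
The derivative of the left-hand side at $\theta=0$ is $\E_\Q Z_j$. It tends to zero by the choice of $y$ and the first estimate in (\ref{three}).

The second derivative at $\theta$ is $\tau^{-2}$ times the variance of $V_j$ when $T$ has rate $\psi+t-\theta/\tau$ and the truncated $X_i$ are twisted by $t-\theta/\tau$. The rate is at least $\psi/2$, so the variance of $T$ is $O(n^2/N)$. The twist is at most $t+3C_1d/y$, and hence at most $R'(\ell)$ by (\ref{three}). The second moment of a non-negative variable increases with the twist. So that of $X_i$ is at most
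\[
\frac{\E[X^2\e^{R'(\ell)X};X\leqslant\ell]}{F(\ell)}\leqslant\frac{\E[X^2\e^{XR'(X)};X\leqslant\ell]}{F(\ell)}\leqslant C\ell^{2-p}.
\]
By (\ref{three}) the second derivative tends to zero uniformly in $\theta$, which proves (\ref{conc}).

In particular the mean and variance of $Z_1$ tend to zero. Hence $\Q(V_1\geqslant\ell)\to1$, and by (\ref{Delta}) we obtain $\Delta(V_1)\to0$ in $\Q$-probability. For uniform integrability, let $x\geqslant1$ and consider the event $\{\Delta(V_1)>x\}$.
\begin{itemize}
\item[$\circ$] If $V_1\leqslant y$, then (\ref{Delta}) forces $x<d$ and $Z_1\leqslant-\sqrt x/C_1$. We take $\theta=-3C_1\sqrt x$ in (\ref{conc}).
\item[$\circ$] If $V_1>y$, then (\ref{Delta}) forces $Z_1\geqslant\xi:=\max\{\sqrt x/C_1,\ x/((t-\lambda)\tau)\}$. We take $\theta=3x/\xi$. Then $\theta\leqslant3C_1\sqrt x$, and $\theta\leqslant3(t-\lambda)\tau\leqslant\frac12\psi\tau$ by (\ref{small}).
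\end{itemize}
In both cases Chernoff's inequality bounds the probability by $\exp(-3x+12C_1^2\varepsilon_Nx)$. For large $N$ we thus have $\Q(\Delta(V_1)>x)\leqslant2\e^{-2x}$ for all $x\geqslant1$. So $\e^{\Delta(V_1)}$ is uniformly integrable, and $\E_\Q\,\e^{\Delta(V_1)}\to1$.

Finally, $\Pi_0=\PP(V_0<0,A_0)$. By (\ref{com}), and by (\ref{conc}) with $\theta=-3\sqrt d$,
\[
\Pi_0\leqslant M_\ell^{\,n}(1+t/\psi)^{-k}\,\Q\big(Z_0<-\sqrt d\,\big)\leqslant M_\ell^{\,n}(1+t/\psi)^{-k}\,\e^{-d}
\]
for large $N$. Since $\e^{-d}=\e^{R(0)}\e^{ty-R(y)}$, comparison with (\ref{Pi1}) shows that $\Pi_0=O(\Pi_1/n)$. Together with Lemma \ref{lem:one}, this proves the following.

\begin{proposition}\label{prop:jump}
Assume {\rm(A)} and \eqref{regime}, and let $\zeta$ in \eqref{zeta} be positive. For large $N$, equation \eqref{saddle} has a solution $y_N\sim\zeta n$, and with $t_N:=R'(y_N)$,
\[
P_N(a)\sim n\,\bF(y_N)\,\e^{t_Ny_N}\,M(y_N)^{n-1}\Big(1+\frac{t_N}\psi\Big)^{-k}.
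\]
The same holds for any $y_N\sim\zeta n$ that satisfies \eqref{saddle} up to an error $o\big(n/\sqrt{d(n)}\,\big)$.
\end{proposition}

\subsection{Intermediate regime}

Let $\alpha>1$, assume (A), and suppose that $R(x)/x^{1/\alpha}\to c\in[0,\infty]$. Proposition \ref{prop:jump} covers $c=0$, and Proposition \ref{prop:fast} covers $c>c^\star$. We now treat $0<c\leqslant c^\star$.

In this case $\lambda=0$ and (\ref{mom}) holds. The monotone density theorem \cite[Thm.\ 1.7.2]{BGT} gives $R'(x)\sim(c/\alpha)x^{1/\alpha-1}$. Karamata's theorem then gives $\beta=1/\alpha$ and $R''(x)\sim(1/\alpha-1)R'(x)/x$. Hence $R(nz)/N\to cz^{1/\alpha}$ in $C^2$ on compact subsets of $(0,\infty)$.

The net gain from one rate of size $nz$ is $\Phi(z):=J(z)-cz^{1/\alpha}$. On $(0,a-\nu)$ its derivative has the sign of $z^{1-1/\alpha}g(z)-c/\alpha$. By (\ref{omega}), $z^{1-1/\alpha}g(z)$ rises from $0$ to a peak and falls back to $0$, and its derivative vanishes only at the peak. Since $\Phi'<0$ near $0$ and $\Phi(z^\star)\geqslant0=\Phi(0)$, the peak exceeds $c/\alpha$. The equation
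\begin{equation}\label{zc}
z^{1-1/\alpha}\,\frac{a-\nu-z}{\nu+z}=\frac c\alpha
\end{equation}
therefore has exactly two roots in $(0,a-\nu)$. The larger root $z_c$ is the unique maximizer of $\Phi$ on $(0,\infty)$, and $\Phi''(z_c)<0$. Using (\ref{zc}) we find
\begin{equation}\label{chi}
\chi:=\frac{(\nu+z_c)^2}a\,|\Phi''(z_c)|=1-\Big(1-\frac1\alpha\Big)\frac{(\nu+z_c)(a-\nu-z_c)}{a\,z_c}>0 .
\end{equation}

Take $\ell=\varepsilon n$ as in Section \ref{sec:fast}, with $\varepsilon<z_c/2$. By (\ref{Gsim}) and Lemma \ref{lem:one},
\[
P_N(a)\sim\tP_N(a)+\Pi_1,\qquad\Pi_1=n\,\E[G_1(X/n);X>\ell].
\]
Fix a small $\delta>0$ and let $U_\delta:=(z_c-\delta,z_c+\delta]$. By (\ref{Gup}), the values $X/n\in(z',z'']$ contribute at most
\[
\exp\Big(N\big(J(z'')-c\,(z')^{1/\alpha}-I(a\,|\,\nu)+o(1)\big)\Big)
\]
to $\Pi_1$, where $z''=\infty$ is allowed. We cover $(\varepsilon,\infty)\setminus U_\delta$ by the half-line $(a-\nu,\infty)$ and finitely many short intervals. Its total contribution is then exponentially smaller than $\exp(N(\Phi(z_c)-I(a\,|\,\nu)))$.

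On $U_\delta$, (\ref{Gsim}) gives $G_1(z)=(1+O(\delta)+o(1))\,B_N(z_c)\,\e^{-N\cI(z,\psi)}$. Put $f_N(z):=\cI(z,\psi)+R(nz)/N$, which converges to $I(a\,|\,\nu)-\Phi(z)$ in $C^2$ near $z_c$. We integrate by parts, using $\partial_z\cI=-s$. The boundary terms are again exponentially negligible, so Laplace's method yields
\[
\E\big[\e^{-N\cI(X/n,\psi)};X/n\in U_\delta\big]\sim N\int_{U_\delta}s(z,\psi)\,\e^{-Nf_N(z)}\,\dd z\sim g(z_c)\sqrt{\frac{2\pi N}{|\Phi''(z_c)|}}\;\e^{-N\min_{U_\delta}f_N}.
\]
The minimizer tends to $z_c$, so for large $N$ the minimum does not depend on $\delta$. We multiply by $nB_N(z_c)$ and let $\delta\downarrow0$, which gives the following.

\begin{proposition}\label{prop:critical}
Let $\alpha>1$. Assume {\rm(A)} and $R(x)\sim cx^{1/\alpha}$ with $0<c\leqslant c^\star$. Let $z_c$ be the larger root of \eqref{zc}, and let $\chi$ be as in \eqref{chi}. Then, for every sufficiently small $\delta>0$,
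\[
P_N(a)\sim\tP_N(a)+\frac n{\sqrt\chi}\Big(\frac{\nu+z_c}a\Big)^{k-Na}\exp\Big(-\min_{|z-z_c|\leqslant\delta}\big\{N\cI(z,\psi)+R(nz)\big\}\Big).
\]
If $c<c^\star$, then $\Phi(z_c)>0$ and the first term is exponentially smaller than the second.
\end{proposition}

\begin{rem}
Under (A) with $\lambda=0$, the function $R$ is regularly varying with index $\beta$. So $R(x)/x^{1/\alpha}$ tends to $0$ or $\infty$ unless $\alpha\beta=1$. Propositions \ref{prop:fast}, \ref{prop:jump} and \ref{prop:critical} thus determine the exact asymptotics for all $a>\nu$ and all $\alpha>0$, provided that for $\alpha=1/\beta>1$ this ratio has a limit in $[0,\infty]$.\hfill$\diamondsuit$
\end{rem}

\subsection{Example}

Let $\bF(x)=\exp(-cx^\beta)$ with $c>0$ and $0<\beta<1$. The regime is decided by the product $\alpha\beta$.
\begin{itemize}
\item[$\circ$] If $\alpha\beta>1$, then $P_N(a)\sim\tP_N(a)$ at every level $a>\nu$, although $X$ has no exponential moment.
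\item[$\circ$] If $\alpha\beta=1$, the answer depends on the level. The constant $c^\star$ increases continuously and strictly from $0$ to $\infty$ as $a$ runs through $(\nu,\infty)$, so it equals $c$ at a unique level $a_c$. For $a<a_c$ the light-tailed formula holds. For $a>a_c$ the second term of Proposition \ref{prop:critical} dominates. One slot then lifts the Poisson parameter to about $N(\nu+z_c)<Na$, and a Poisson large deviation supplies the rest.
\item[$\circ$] If $\alpha\beta<1$, Proposition \ref{prop:jump} applies at every level $a>\nu$.
\end{itemize}

The last formula becomes explicit when $\beta\max\{1,\alpha\}<\frac23$. Take $y=n(a-\nu)$ and $t=c\beta y^{\beta-1}$, and let $\kappa_2$ be the variance of $X$. The moment condition in (A) holds for all $p$, so
\[
\mu(y)=\nu+O(t),\qquad\log M(y)=\nu t+\tfrac12\kappa_2t^2+O(t^3).
\]
The error in (\ref{saddle}) is then $O(n^{1+\beta}/\min\{n,N\})=o(n^{1-\beta/2})$, which Proposition \ref{prop:jump} permits. The cubic terms $nt^3$ and $N(t/\psi)^3$ tend to zero, and the linear terms in the exponent cancel up to $o(1)$. Hence
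\[
P_N(a)\sim n\,\bF\big(n(a-\nu)\big)\,\exp\Big(\frac{t^2}2\Big(n\kappa_2+\frac{an^2}N\Big)\Big).
\]
The two terms in the last exponent come from the ordinary rates and from the Poisson sampling. Within this range, the familiar approximation $n\bF(n(a-\nu))$ is exact if and only if $\beta\max\{1,\alpha\}<\frac12$. For $\alpha=1$ this is the square-root threshold known from \cite{AKS,AN}.

\section{Conclusion}\label{sec:C}

For $\alpha>1$ we have characterized the rate distributions, among those with the $m$ moments needed to state it, for which the light-tailed formula for $P_N(a)$ is exact. For staffing, the message is that frequent resampling alone does not justify a Poisson approximation of small probabilities. The tail of the rates must also decay at least about as fast as $\exp(-c^\star x^{1/\alpha})$. For tails satisfying (A), Section \ref{sec:H} supplies the formulas that apply when one exceptional rate drives the event.

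Several cases are not settled here. We give no formula for irregular heavy tails, except when $\alpha>1$ and (\ref{crit}) holds. We have not treated the boundary levels $a=b_+$ and $\zeta=0$, nor bounded rates that violate (\ref{doubling}) when $\alpha\leqslant\frac12$. It would also be interesting to find the analogue of Proposition \ref{prop:fast} for the infinite-server queue, where the effect of an exceptional rate depends on the slot in which it occurs.

\end{document}
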